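\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Constant Settling Time Despite Bounded Matched Perturbations by Static Initial-State-Dependent Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyakov and Krstic showed that a static feedback $u(x,x_0)$, which stores the initial state, can bring an unperturbed controllable linear plant to the origin exactly at a prescribed time $T$. We study the plant $\dot x=Ax+Bu+Ed$, where $d$ is an unknown measurable perturbation with a known bound of arbitrary size. We prove that a locally bounded static feedback, with solutions in the sense of Filippov, can make the settling time equal to $T$ for every $x_0\ne0$ and every such $d$ if and only if $\{A,B\}$ is controllable, $\im E\subset\im B$ and $\rank E<n$. Under measurement noise and mismatched perturbations the timing is no longer exact, but our closed loop is input-to-state stable with gains independent of $x_0$. The feedback is discontinuous away from the origin. For $E=B$ we prove that this is unavoidable and find the least possible size of the discontinuity.
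\end{abstract}

\section{Introduction}

A fixed-time stabilizer guarantees an upper bound on the settling time that is common to all initial states \cite{Pol12}. Some tasks require more: the state must arrive at a given instant $T$, and not earlier.

Most controllers with this property use the current time. Examples are time-varying high-gain feedback \cite{Song,XZ} and periodic delayed feedback \cite{DZZM}. Exactness is fragile even then. Kuang \cite{Kuang} gives criteria that exclude early arrival, but leaves out persistent perturbations, after showing by an example that an arbitrarily small one can cause it. Matched perturbations can be handled by sliding along a reference that is a given function of time, as in integral sliding mode control \cite{US,LA}. Ding and Zhou \cite{DZ} obtain exact arrival from almost all initial states of a perturbed second-order plant, using a dynamic controller that switches at a preset instant. For relative degree two, Ferrara and Incremona \cite{FI} obtain predefined-time convergence from switching curves made of parabolic arcs.

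Polyakov and Krstic \cite{PK} removed both the clock and the controller dynamics. Their main result \cite[Theorem 2]{PK} provides, for every controllable pair $\{A,B\}$, a static feedback $u(x,x_0)$ under which the unperturbed plant settles exactly at $T$ for all $x_0\ne0$. Under matched perturbations they obtain an upper bound on the settling time, larger than $T$, provided that the amplitude is at most a certain multiple of $\|x_0\|$. The gains in their input-to-state stability (ISS) estimate depend on $x_0$ \cite[Theorem 3]{PK}. A variant tolerates an amplitude that does not vanish with $x_0$, but its settling time is not constant even without perturbations \cite[Theorem 4]{PK}.

The difficulty is that a static feedback does not know whether it is early or late. It can keep the state on a curve, but it cannot correct the progress along that curve. In this paper we determine when the timing can nevertheless be protected. For the plant $\dot x=Ax+Bu+Ed$ with $|d|\le D$, where $D>0$ is known, and for locally bounded feedbacks with Filippov solutions, we prove the following.
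\begin{itemize}
\item A static feedback with settling time exactly $T$ for all $x_0\neq0$ and all $d$ exists if and only if $\{A,B\}$ is controllable, $\im E\subset\im B$ and $\rank E<n$ (Theorem \ref{thm:main}). No relation between $D$, $T$ and $x_0$ is needed, and the closed loop is Lyapunov stable. The problem solved in \cite[Theorem 2]{PK} is the case $E=0$.
\item The same feedback is ISS with respect to measurement noise and mismatched perturbations. The estimate is independent of the stored vector, which need not equal the true initial state (Theorem \ref{thm:iss}).
\item If $E=B$, every solution of the problem is discontinuous at each non-zero point of the trajectory, with amplitude at least $D$. Our feedback has amplitude $D$ at all but finitely many of these points. Moreover, it is never enough to store one continuous scalar function of $x_0$ (Theorem \ref{thm:limits}).
\end{itemize}
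The constant-time laws of \cite{PK} are continuous for $x\neq0$ and store only $\|x_0\|$. By the last result, no tuning of them keeps the exact timing under all matched perturbations below a given positive bound. For plants with input delay, zero initial input and $E=0$, we also obtain the constant settling time with ISS gains independent of $x_0$ (Theorem \ref{thm:delay}).

Several tools are borrowed. The implicit Lyapunov function goes back to Korobov \cite{Kor}. Its homogeneous MIMO form is that of \cite{Zim,PK}, and the combination of negative and positive degrees follows \cite{APA,PEP}. Replacing time by a function of the state is the idea of maneuver regulation \cite{HH}. The relay term is a unit control \cite{Gut,Pol24}. What we add is a reference curve that lasts exactly $T$, is almost nowhere tangent to $\im E$, and decreases a Lyapunov function with a margin that does not vanish with $x_0$. The level of this function then serves as a clock that the perturbation cannot alter.

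Section 2 states the problem and Section 3 builds a family of Lyapunov functions. Section 4 contains the design and the theorems. A closed-form example and conclusions follow.

\textit{Notation}.
$\R^n_0=\R^n\setminus\{0\}$; $|\cdot|$ is the Euclidean norm; $\sgn w=w/|w|$ for $w\ne0$ and $\sgn0=0$; $B^+$ is the pseudoinverse of $B$; $\lambda^N=e^{N\ln\lambda}$ for $\lambda>0$ and a square matrix $N$; $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual comparison classes. A weighted norm $\|\cdot\|$ on the state space is introduced in Section 3.2. Operator norms refer to $\|\cdot\|$ for states and to $|\cdot|$ for inputs.

\section{Problem statement}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t-\tau)+Ed(t),\qquad t>0,\qquad x(0)=x_0,
\end{equation}
with known matrices $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $E\in\R^{n\times n_d}$. A \emph{perturbation} is a measurable function $d$ with $|d(t)|\le D$, where $D>0$ is given. We take $\tau=0$ except in Section \ref{sec:delay}.

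A \emph{static feedback} is a map $u:\R^n\times\R^n\to\R^m$ such that $u(\cdot,x_0)$ is Borel measurable and locally bounded for each $x_0$. The second argument stays constant during the motion, and no regularity in it is required or claimed. The closed loop is
\begin{equation}\label{eq:cl}
\dot x\in Ax+B\bar u(x,x_0)+Ed(t),
\end{equation}
where the bar denotes the Filippov regularization in $x$.

\begin{definition}\label{def:assign}
A static feedback \emph{assigns the settling time} $T>0$ if, for every $x_0\ne0$ and every perturbation $d$, every maximal solution of \eqref{eq:cl} with $x(0)=x_0$ is defined on $[0,\infty)$ and satisfies
\[
x(t)\ne0\quad\text{for } 0\le t<T,\qquad x(t)=0\quad\text{for } t\ge T.
\]
\end{definition}

Our first aim is to decide when such a feedback exists, and to construct one that is also Lyapunov stable. The second is an ISS estimate for
\begin{equation}\label{eq:clq}
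\dot x\in Ax+B\bar u(x+q_1(t),\hat x_0)+Ed(t)+q_2(t),\qquad q=(q_1,q_2)\in L^\infty,
\end{equation}
that is uniform in $d$ and in the stored vector $\hat x_0$. Here $q_1$ is a measurement noise and $q_2$ is an arbitrary additive input.

\section{Preliminaries}

\subsection{Filippov solutions}\label{sec:fil}

For a locally bounded Borel map $k$, the set $\bar k(x)$ is the intersection of the closed convex hulls of $k(U\setminus Z)$ over all neighborhoods $U$ of $x$ and all null sets $Z$. It is non-empty, compact, convex and upper semicontinuous in $x$. It lies in the convex hull of the limit values of $k$ at $x$.

We use the following standard facts \cite{Fil,AC}. Let $F$ be an upper semicontinuous map on $\R^n$ with non-empty compact convex values.
\begin{itemize}
\item[(F1)] Solutions of $\dot x\in F(x)$, of \eqref{eq:cl} and of \eqref{eq:clq} exist locally and can be continued while they remain bounded.
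\item[(F2)] If $(x_i(t),\dot x_i(t))$ is almost everywhere within distance $\delta_i\to0$ of the graph of $F$, and the absolutely continuous functions $x_i$ converge uniformly on a compact interval, then the limit solves $\dot x\in F(x)$.
\item[(F3)] If all solutions of $\dot x\in F(x)$ from some ball stay in one compact set on $[0,\delta]$, then the set reached at time $\delta$ from a point of this ball is compact and connected, and depends upper semicontinuously on the point.
\end{itemize}

\subsection{Homogeneous structure of the plant}\label{sec:hom}

Let $\{A,B\}$ be controllable and $\im E\subset\im B$. Fix $L$ with $E=BL$, taking $L=I$ if $E=B$. By the Brunovsk\'y normal form \cite{Bru}, there is $K_0$ such that $A_0=A+BK_0$ consists, in suitable coordinates, of integrator chains whose last coordinates span $\im B$. Let $N$ multiply the $j$th coordinate of a chain of length $l$ by $l-j$. Then $NA_0-A_0N=A_0$ and $NB=0$, so
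\begin{equation}\label{eq:comm}
\omega^NA_0=\omega A_0\omega^N,\qquad \omega^NB=B,\qquad\omega^NE=E\qquad(\omega>0).
\end{equation}
Put $G=I+N$. With $u=K_0x+v$ the plant becomes
\begin{equation}\label{eq:normal}
\dot x=A_0x+Bv+Ed.
\end{equation}

We need a solution of the matrix equation used in \cite{Zim,PK}. A weighted Gramian of Korobov type provides one. Let
\[
Y(t)=e^{-A_0t}BB^\top e^{-A_0^\top t},\qquad X=\int_0^1(1-t)Y(t)\,dt\succ0.
\]
Since $NA_0^jB=jA_0^jB$, we have $NY+YN^\top=t\dot Y$. Integration by parts gives
\[
GX+XG^\top=\int_0^1Y\,dt\succ0,\qquad A_0X+XA_0^\top=BB^\top-\int_0^1Y\,dt.
\]
Set $P=X^{-1}$, $K=-\frac12B^\top P$, $A_K=A_0+BK$, $\ip xy=x^\top Py$ and $\|x\|^2=\ip xx$. The two identities show that $A_K+G$ is skew-adjoint for $\ip\cdot\cdot$ and that, for some $a\in(0,1]$,
\begin{equation}\label{eq:diss}
\ip{x}{A_Kx}=-\ip{x}{Gx}\le-a\|x\|^2,\qquad x\in\R^n.
\end{equation}
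Let $b=1+\|N\|$ and $\mu=1/(2b)$. Then
\begin{equation}\label{eq:h}
a/2\le\ip{\xi}{(I-\sigma N)\xi}\le b\qquad\text{for }\|\xi\|=1,\quad\sigma\in\{-1,0,\mu\}.
\end{equation}

By \eqref{eq:comm}, the substitution $\tilde x(t)=\lambda^{-G}x(\lambda t)$ transforms \eqref{eq:normal} into the same equation with the inputs $v(\lambda t)$ and $d(\lambda t)$. It divides settling times by $\lambda$, preserves $D$, and acts on $q_1,q_2$ by constant invertible matrices. It therefore suffices to carry out the design, and to prove its properties, for the single value
\begin{equation}\label{eq:T}
T=T_*:=3+\frac{2b}{a}\Bigl(1+\frac1\mu\Bigr).
\end{equation}
For any other $T$ one uses $u=K_0x+v(\lambda^{-G}x,\lambda^{-G}x_0)$ with $\lambda=T/T_*$.

\subsection{A family of Lyapunov functions}

For $r\in[0,1]$ and $\rho>0$ let $\omega_r(\rho)=\max\{r/\rho,\,1,\,\rho^\mu\}$. Put $V_r(0)=0$. For $x\neq0$ define $\rho=V_r(x)$ by the equation
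\[
\|\rho^{-1}\omega_r(\rho)^Nx\|=1 .
\]
We attach to $(x,r)$ the quantities
\[
\omega=\omega_r(\rho),\qquad \xi=\rho^{-1}\omega^Nx,\qquad s=\rho\omega=\max\{r,\rho,\rho^{1+\mu}\},\qquad\zeta=E^\top P\xi,
\]
and
\[
H_r(x,v)=\ip{\xi}{\omega^N(A_0x+Bv)}=\ip{\xi}{sA_0\xi+Bv}.
\]
The subsets of $\R^n_0$ where $\|x\|\le r$, $r\le\|x\|\le1$ and $\|x\|\ge1$ are called the inner, middle and outer \emph{zones}.

\begin{lemma}\label{lem:V}
The function $V_r$ is well defined and has the following properties.
\begin{itemize}
\item[1)] $\|x\|$ lies between $V_r(x)^{a/2}$ and $V_r(x)^b$. For positive $\rho\in[r,1]$, the numbers $V_r(x)-\rho$ and $\|x\|-\rho$ have the same sign. For $\|x\|\ge r$, the quantities $V_r,\omega,\xi,s,\zeta,H_r$ are the same as for $r=0$.
\item[2)] $V_r(x)$ is continuous in $(x,r)\in\R^n_0\times[0,1]$. On each zone, $V_r$ is the restriction of a function in $C^\infty(\R^n_0)$. In particular, $V_r$ is locally Lipschitz on $\R^n_0$.
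\item[3)] If $x(t)\ne0$ is absolutely continuous, then $\rho=V_r(x(t))$ satisfies almost everywhere
\begin{equation}\label{eq:der}
h\dot\rho=\ip{\xi}{\omega^N\dot x}\quad\text{for some } h\in[a/2,b].
\end{equation}
For $\|x\|<r$ one has $h=\ip{\xi}{G\xi}$. Along \eqref{eq:normal}, the right-hand side equals $H_r(x,v)+\zeta^\top d$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $x\ne0$ and let $g(\rho)=\|\rho^{-1}\omega_r(\rho)^Nx\|$. For $\rho\notin\{r,1\}$ the exponent $\sigma=d\ln\omega_r/d\ln\rho$ belongs to $\{-1,0,\mu\}$. Hence \eqref{eq:h} gives $d\ln g/d\ln\rho\in[-b,-a/2]$, and the equation $g=1$ has exactly one root. Claim 1) follows because $g(\rho)=\|x\|/\rho$ on $[r,1]$ and $\omega_r(\rho)=\omega_0(\rho)$ for $\rho\ge r$.

The root is continuous in $(x,r)$, since $g$ is jointly continuous and strictly decreasing in $\rho$. If $\omega_r$ is replaced for all $\rho$ by one of $r/\rho$, $1$, $\rho^\mu$, the same argument and the implicit function theorem give a smooth function on $\R_0^n$. It agrees with $V_r$ on the corresponding zone. This proves 2).

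For almost all $t$ we have $\dot\omega/\omega=\sigma\dot\rho/\rho$ with $\sigma\in\{-1,0,\mu\}$. This includes the set where $\rho\in\{r,1\}$, on which $\dot\rho=\dot\omega=0$ almost everywhere. Thus $\rho\dot\xi=-\dot\rho(I-\sigma N)\xi+\omega^N\dot x$, and $\ip\xi{\dot\xi}=0$ gives 3).
\end{proof}

\section{Prescribed-time Stabilization of the Perturbed Plant by Static Feedback}

\subsection{Initial state dependent sliding mode feedback}

The design is made under the conditions
\begin{equation}\label{eq:cond}
\{A,B\}\text{ is controllable},\qquad\im E\subset\im B,\qquad\rank E<n,
\end{equation}
and with the normalization \eqref{eq:T}. Let $\Sigma=\ker(E^\top P)$ be the orthogonal complement of $\im E$ for $\ip\cdot\cdot$, and let $\Pi$ be the orthogonal projection onto $\Sigma$. The rank condition says that $\Sigma\ne\{0\}$. Put
\begin{gather*}
\kappa=1+\|A_K\|+2D\|E\|,\\
M=1+\|K\|+2D\|L\|+\|B^+\|\bigl(\kappa+\|A_0\|+\|A_K\|+2\|G\|\bigr).
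\end{gather*}
We call a control value $v$ \emph{$r$-admissible at} $x\ne0$ if
\begin{equation}\label{eq:adm}
|v|<M(1+s)\qquad\text{and}\qquad H_r(x,v)+2D|\zeta|<-as/4 .
\end{equation}
This is an open condition on $(x,v)$. Half of the margin $2D|\zeta|$ is reserved for the perturbation and half for a relay term. The function
\[
k_r(x)=sK\xi-\frac{2DL\zeta}{|\zeta|+as/(4D)}
\]
is locally Lipschitz on $\R^n_0$. Its values are $r$-admissible, because \eqref{eq:diss} gives
\begin{equation}\label{eq:k}
H_r(x,k_r(x))+2D|\zeta|\le-as+\frac{as}{2}\cdot\frac{|\zeta|}{|\zeta|+as/(4D)}\le-\frac{as}2 .
\end{equation}

Near the origin, the fixed margin in \eqref{eq:adm} forces a fast motion unless $\zeta$ is small. The reference below therefore goes to a non-zero point of $\Sigma$, where $\zeta=0$, and spends its spare time in $\Sigma$.

\begin{lemma}[Reference curve]\label{lem:ref}
For every $x_0\ne0$ there are $r\in(0,1)$, a partition $0=t_0<\dots<t_J=T$ and a solution of $\dot\phi=A_0\phi+B\nu$ on $[0,T]$ such that:
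\begin{itemize}
\item[a)] $\phi(0)=x_0$, $\phi(t)\ne0$ for $t<T$, and $\phi(T)=0$;
\item[b)] on each interval $I_j=[t_j,t_{j+1}]\setminus\{T\}$, with one-sided values at its ends, $\nu$ is continuous, $\nu(t)$ is $r$-admissible at $\phi(t)$, and $\phi$ stays in one zone;
\item[c)] $\dot\phi(t)\notin\im E$ for almost all $t\in[0,T]$.
\end{itemize}
\end{lemma}

\begin{proof}
We join four arcs. The first three are built with $0$-admissible controls, and $r$ is chosen after them.

\emph{Arc 1: entering the unit ball.}
Let $\phi^0$ solve $\dot x=A_0x+Bk_0(x)$ from $x_0$. By \eqref{eq:der} and \eqref{eq:k}, the function $\rho=V_0(\phi^0)$ satisfies $\dot\rho\le-\frac a{2b}\max\{\rho,\rho^{1+\mu}\}$. It thus reaches the value $\frac12\min\{1,V_0(x_0)\}$ at a time $T_1$ with
\[
0<T_1\le\tfrac{2b}a\bigl(\tfrac1\mu+\ln2\bigr)<T-3.
\]
Fix $y_*\in\Sigma\setminus\{0\}$. Let $\psi$ be the minimum-energy trajectory of $\dot\psi=A_0\psi+B\nu_\psi$ with $\psi(0)=0$ and $\psi(T_1)=y_*$. On $[0,T_1]$ set
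\[
\phi=\phi^0+\varepsilon\psi,\qquad\nu=k_0(\phi^0)+\varepsilon\nu_\psi .
\]
By compactness, for all small $\varepsilon$ this arc avoids the origin, $\nu$ is $0$-admissible along it, and $\|\phi(T_1)\|<1$.

The function $\Pi\psi$ is analytic and non-constant, so $\Pi\dot\psi$ has finitely many zeros in $[0,T_1]$. Hence the sets $\{t:\Pi\dot\phi^0(t)+\varepsilon\Pi\dot\psi(t)=0\}$ for two different values of $\varepsilon$ have a finite intersection, and at most countably many of these sets have positive measure. We exclude those values of $\varepsilon$. Then c) holds on $[0,T_1]$.

\emph{Arc 2: reaching $\Sigma\setminus\{0\}$.}
The vector $z_1=(I-\Pi)\phi(T_1)$ does not depend on $\varepsilon$. Put $T_2=T_1+\|z_1\|/\kappa<T-2$. If $z_1=0$, this arc is omitted. Otherwise define $\phi=y+z$ on $[T_1,T_2]$ by
\begin{equation}\label{eq:arc2}
z(t)=\frac{T_2-t}{T_2-T_1}\,z_1,\qquad\dot y=\Pi A_K(y+z),\qquad y(T_1)=\Pi\phi(T_1).
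\end{equation}
Then $\dot\phi-A_K\phi\in\im E\subset\im B$, so $\phi$ is a trajectory with the control $\nu=B^+(\dot\phi-A_0\phi)$.

Let $A_\Sigma$ be the restriction of $\Pi A_K$ to $\Sigma$. It is invertible by \eqref{eq:diss}. The endpoint $y(T_2)$ is affine in $\varepsilon$ with slope $e^{A_\Sigma(T_2-T_1)}y_*\ne0$. We exclude at most one more value and fix $\varepsilon$ so that $y(T_2)\ne0$. The arc then avoids the origin. Moreover $\dot y(T_2)=A_\Sigma y(T_2)\ne0$. So the analytic function $\Pi\dot\phi=\dot y$ has finitely many zeros, and c) holds on this arc.

We have $|E^\top P\phi|\le\|E\|\,\|z\|$ and $\ip z{\dot z}=-\kappa\|z\|$. As long as $\|\phi\|\le1$, it follows that
\begin{equation}\label{eq:arc2est}
\begin{split}
\ip\phi{\dot\phi}+2D|E^\top P\phi|&\le-a\|y\|^2+\bigl(\|A_K\|+2D\|E\|-\kappa\bigr)\|z\|\\
&=-a\|y\|^2-\|z\|\le-a\|\phi\|^2 .
\end{split}
\end{equation}
Therefore $\|\phi\|$ decreases, the arc stays in the unit ball, and $|\nu|<M$. In this ball, for $r=0$, we have $\omega=1$, $s=\|\phi\|$ and $\xi=\phi/\|\phi\|$. Dividing \eqref{eq:arc2est} by $\|\phi\|$ gives $H_0+2D|\zeta|\le-as$.

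\emph{Arc 3: waiting in $\Sigma$.}
On $[T_2,T-1]$ let $\dot\phi=A_\Sigma\phi$. This is the differential equation in \eqref{eq:arc2} with $z=0$. Hence $\phi$ is a trajectory, it does not vanish, and \eqref{eq:arc2est} gives $0$-admissibility. Also $\dot\phi\in\Sigma\setminus\{0\}$, which gives c).

Now define $r=\|\phi(T-1)\|\in(0,1)$. By admissibility, $V_0(\phi)$ decreases strictly on $[0,T-1]$. By Lemma \ref{lem:V}, $\|\phi\|\ge r$ there, and the first three arcs are also $r$-admissible.

\emph{Arc 4: arrival.}
The restriction $\Omega$ of $\Pi(A_K+G)$ to $\Sigma$ is skew-adjoint. For $\lambda=T-t\in(0,1]$ put
\[
\xi(t)=\lambda^{-\Omega}\phi(T-1)/r,\qquad\phi(t)=r\lambda^G\xi(t).
\]
Then $\xi(t)$ is a unit vector in $\Sigma$. Consequently $V_r(\phi)=r\lambda$, $\omega=1/\lambda$, $s=r$, the vector attached to $(\phi(t),r)$ is indeed $\xi(t)$, and $\zeta=0$. In particular $\phi(t)\to0$ as $t\to T$.

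Differentiation gives $\dot\phi=r\lambda^N(\Omega-G)\xi$, and \eqref{eq:comm} gives $A_0\phi=r\lambda^NA_0\xi$. The vector
\[
(\Omega-G-A_0)\xi=BK\xi-(I-\Pi)(A_K+G)\xi
\]
lies in $\im B$, so it is fixed by $\lambda^N$. Thus $\phi$ is a trajectory with $\nu=rB^+(\Omega-G-A_0)\xi$, and $|\nu|<M$. Finally,
\[
H_r(\phi,\nu)=\ip\xi{\omega^N\dot\phi}=-r\ip\xi{G\xi}\le-as .
\]
This proves admissibility. It also proves c), because $\dot\phi\in\im E$ would give $\ip\xi{\omega^N\dot\phi}=\ip\xi{\dot\phi}=0$.

The partition consists of the distinct points among $0,T_1,T_2,T-1,T$ and the instant at which $\|\phi\|=1$, if there is one.
\end{proof}

For each $x_0\neq0$ fix such a reference. By b) and Lemma \ref{lem:V}, the function $\vartheta(t)=V_r(\phi(t))$ is $C^1$ on each $I_j$, with $\dot\vartheta\le-ar/(4b)$. So it maps $[0,T]$ homeomorphically onto $[0,V_r(x_0)]$. Define the phase of a state and its deviation from the curve by
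\[
\theta(x)=\vartheta^{-1}\bigl(\min\{V_r(x),V_r(x_0)\}\bigr),\qquad\eta(x)=x-\phi(\theta(x)),\qquad W(x)=\tfrac12\|\eta(x)\|^2 .
\]
These functions are continuous. They are $C^1$ on each open shell $S_j=\{x:t_j<\theta(x)<t_{j+1}\}$, since a shell lies in one zone. Let $\mathcal O$ be the open set of those $x\in\bigcup_jS_j$ at which $\nu(\theta(x))$ is $r$-admissible. The feedback is $u(x,x_0)=K_0x+v(x,x_0)$, where
\begin{equation}\label{eq:fb}
v(x,x_0)=\begin{cases}
\nu(\theta(x))-DL\sgn\bigl(E^\top\nabla W(x)\bigr),&x\in\mathcal O,\\
k_r(x),&x\notin\mathcal O,\ x\ne0,\\
0,&x=0.
\end{cases}
\end{equation}
Here $\nabla$ is the Euclidean gradient. For $x_0=0$ we take $r=1$ and $\mathcal O=\emptyset$.

\begin{lemma}[Well-posedness]\label{lem:wp}
Formula \eqref{eq:fb} defines a static feedback that is bounded on bounded sets of $x$, uniformly in $x_0$. For all $x\ne0$ and all $v\in\bar v(x,x_0)$,
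\begin{equation}\label{eq:key}
|v|\le2M(1+s),\qquad H_r(x,v)+D|\zeta|\le-as/4 .
\end{equation}
Every maximal solution of \eqref{eq:cl}, from any initial state, is defined on $[0,\infty)$ and satisfies $\frac d{dt}V_r(x(t))\le-ar/(4b)$ almost everywhere on $\{t:x(t)\ne0\}$. In particular, it reaches the origin and stays there.
\end{lemma}

\begin{proof}
Borel measurability is clear. The relay term has norm at most $D\|L\|\le M$ and changes $H_r$ by at most $D|\zeta|$. So \eqref{eq:adm} implies \eqref{eq:key} for the value $v(x,x_0)$. The inequalities \eqref{eq:key} are closed in $(x,v)$ and convex in $v$, hence they pass to $\bar v$. By Lemma \ref{lem:V}, $s$ is bounded on bounded sets uniformly in $r$, which gives the bound on the feedback. The remaining claims follow from \eqref{eq:der}, \eqref{eq:key}, $s\ge r$ and (F1).
\end{proof}

\begin{theorem}[Constant settling time under perturbations]\label{thm:main}
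Let $\tau=0$, $T>0$ and $D>0$. A static feedback assigning the settling time $T$ exists if and only if \eqref{eq:cond} holds. In that case the feedback \eqref{eq:fb}, rescaled as in Section \ref{sec:hom}, has the following properties:
\begin{itemize}
\item[1)] it assigns the settling time $T$;
\item[2)] for each $x_0$, the solution of \eqref{eq:cl} with $x(0)=x_0$ is unique and is the same for all perturbations $d$;
\item[3)] $|x(t)|\le\alpha(|x_0|)$ for all $t\ge0$, where $\alpha\in\mathcal K_\infty$ does not depend on $D$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity.}
Let $u$ assign the settling time $T$. With $d=0$ every state is steered to the origin, so $\{A,B\}$ is controllable. For a constant perturbation $d$, the identity $x(t)=0$, $t\ge T$, forces $Ed\in\im B$. Hence $\im E\subset\im B$.

Suppose that $\rank E=n$. Let $x$ be a solution with $x_0\ne0$ and $d=0$. Its derivative is essentially bounded. The function $x(\lambda t)$ solves \eqref{eq:cl} with $d(t)=(\lambda-1)E^+\dot x(\lambda t)$, and $|d|\le D$ for $\lambda$ close to $1$. Its settling time is $T/\lambda$, which is a contradiction for $\lambda\neq1$.

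\emph{Sufficiency.}
By Lemma \ref{lem:wp}, $V_r(x(t))\le V_r(x_0)$. Together with Lemma \ref{lem:V} this gives 3), since $P,G,a,b,T_*$ do not depend on $D$. It also settles the case $x_0=0$.

Let $x_0\ne0$, let $d$ be any perturbation, and let $x$ be any solution from $x_0$. We show that $x=\phi$ on $[0,T]$. This proves 1) and 2), because the origin cannot be left. We argue by induction over the partition, so assume that $x(t_j)=\phi(t_j)$ for some $j<J$. By Lemma \ref{lem:wp} there is a finite $t'>t_j$ such that
\[
x(t)\in S_j\quad\text{for } t_j<t<t',\qquad\theta(x(t'))=t_{j+1}.
\]

\emph{Step 1: the state stays on the curve.}
Suppose that $W(x(t^*))=0$ for some $t^*\in[t_j,t')$. Then $x(t^*)\in\phi([t_j,t_{j+1}))$. Admissibility is an open condition and $\nu$ is continuous on $I_j$. So $U\cap S_j\subset\mathcal O$ for a small ball $U$ centered at $x(t^*)$.

While the state is in the open set $\mathcal O$, we have almost everywhere
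\begin{equation}\label{eq:inO}
\dot x=f(x)+E(w+d),\qquad f(x)=\dot\phi(\theta(x))+A_0\eta(x),
\end{equation}
where $|w|\le D$. The map $E^\top\nabla W$ is continuous on $S_j$. Hence we may take $w=-D\sgn(E^\top\nabla W)$ wherever $E^\top\nabla W\neq0$, and in all cases
\begin{equation}\label{eq:relay}
\nabla W^\top E(w+d)\le0 .
\end{equation}

Let $V$ be the smooth function that coincides with $V_r$ on the zone containing $\phi(I_j)$. For $x\in U\cap S_j$ and $\theta=\theta(x)$,
\[
\nabla\theta(x)^\top f(x)=\frac{\nabla V(\phi(\theta)+\eta)^\top\bigl(\dot\phi(\theta)+A_0\eta\bigr)}{\nabla V(\phi(\theta))^\top\dot\phi(\theta)}=1+O(\|\eta\|).
\]
The estimate is uniform on $U\cap S_j$ when $U$ is small. Indeed, $\nabla V$ is locally Lipschitz, $\dot\phi$ is bounded, and the denominator equals $\dot\vartheta(\theta)\le-ar/(4b)$. Therefore, for some constant $C$,
\[
\nabla W^\top f=\bigl\langle\eta,\;A_0\eta+(1-\nabla\theta^\top f)\,\dot\phi(\theta)\bigr\rangle\le CW\qquad\text{on } U\cap S_j.
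\]
With \eqref{eq:relay} this gives $\frac d{dt}W(x(t))\le CW(x(t))$ almost everywhere on a right neighborhood of $t^*$. By Gronwall's inequality, $W(x(t))=0$ there. Since $W(x(t))$ is continuous and vanishes at $t_j$, it vanishes on all of $[t_j,t']$.

\emph{Step 2: the curve is traversed at the nominal speed.}
Write $\Theta(t)=\theta(x(t))$. By Step 1, $x(t)=\phi(\Theta(t))\in\mathcal O$ on $(t_j,t')$. Differentiating and comparing with \eqref{eq:inO}, we obtain
\[
(\dot\Theta-1)\,\dot\phi(\Theta)=E(w+d)\in\im E\qquad\text{almost everywhere}.
\]
The function $\Theta$ is locally Lipschitz. By Lemma \ref{lem:wp}, its derivative is locally bounded below by a positive constant. So $\Theta^{-1}$ is locally Lipschitz and maps null sets to null sets. Property c) of Lemma \ref{lem:ref} now shows that $\dot\phi(\Theta(t))\notin\im E$ for almost all $t$. Hence $\dot\Theta=1$ almost everywhere. It follows that $\Theta(t)=t$, $t'=t_{j+1}$ and $x=\phi$ on $[t_j,t_{j+1}]$. This completes the induction.
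\end{proof}

For example, a chain of $n$ integrators with a bounded perturbation of its input admits a constant settling time if and only if $n\ge2$.

\begin{remark}
Suppose it is known only that $|d(t)|\le\bar d(x(t),x_0)$, with a continuous function $\bar d$ of arbitrary growth. Since $\alpha$ does not depend on $D$, the design for $x_0$ may use
\[
D=1+\max\{\bar d(x,x_0):|x|\le\alpha(|x_0|)\}.
\]
The bound $|d|\le D$ holds while the state is near the ball $|x|\le\alpha(|x_0|)$, and by 3) the state then cannot leave this ball. So claims 1)--3) remain true. This covers matched nonlinear uncertainties and the matched perturbations of \cite[Theorems 3 and 4]{PK}. The uniformity in $x_0$ in Lemma \ref{lem:wp} and in Theorem \ref{thm:iss} is asserted only for a fixed $D$.
\end{remark}

\subsection{Robustness uniform in the stored state}

\begin{theorem}\label{thm:iss}
Let \eqref{eq:cond} hold and let $u$ be the feedback of Theorem \ref{thm:main}. There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $\hat x_0$, all $x(0)$, all perturbations $d$ and all $q\in L^\infty$, every maximal solution of \eqref{eq:clq} is defined on $[0,\infty)$ and satisfies
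\begin{equation}\label{eq:iss}
|x(t)|\le\beta(|x(0)|,t)+\gamma\bigl(\|q\|_{L^\infty(0,t)}\bigr).
\end{equation}
Moreover, fix $\hat x_0$ and let $x^*$ be the solution in Theorem \ref{thm:main} for $x_0=\hat x_0$. Then $\sup_{t\ge0}|x(t)-x^*(t)|\to0$ as $|x(0)-\hat x_0|+\|q\|_{L^\infty}\to0$, uniformly over $d$ and over the solutions.
\end{theorem}

\begin{proof}
We absorb the term $BK_0q_1$ into $q_2$. Then $\dot x=A_0x+Bv+Ed+q_2$ with $v\in\bar v(x',\hat x_0)$, where $x'=x+q_1$. Let $r$ be the parameter associated with $\hat x_0$. Primes mark the quantities attached to $(x',r)$. For $x\ne0$ put
\[
\Delta(x,r,q)=s^{-1}\Bigl(|s'-s|+(1+s+s')\|\xi'-\xi\|+\|\omega^Nq_2\|\Bigr),
\]
with $\Delta=\infty$ if $x'=0$. By \eqref{eq:der},
\[
h\dot\rho\le H_r(x,v)+D|\zeta|+\|\omega^Nq_2\|.
\]
For $x'\neq0$ we apply \eqref{eq:key} at $x'$. The sum $H_r(x,v)+D|\zeta|$ differs from $H_r(x',v)+D|\zeta'|$ by at most
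\[
\|A_0\|\,|s'-s|+\bigl(2\|A_0\|s+2M\|B\|(1+s')+D\|E\|\bigr)\|\xi'-\xi\|.
\]
Hence, with a constant $C$ independent of $x$, $q$ and $\hat x_0$,
\begin{equation}\label{eq:Delta}
h\dot\rho\le s\bigl(-a/4+C\Delta\bigr).
\end{equation}

We need two limits, both uniform in $r\in[0,1]$.

(i) If $0<\rho_1\le V_r(x)\le\rho_2$, then $\Delta\to0$ uniformly as $q\to0$. Indeed, by Lemma \ref{lem:V} these pairs $(x,r)$ form a compact subset of $\R^n_0\times[0,1]$, and $\omega,\xi,s$ are continuous.

(ii) If $q$ is bounded, then $\Delta\to0$ uniformly as $\rho=V_r(x)\to\infty$. For large $\rho$, both $x$ and $x'$ lie in the outer zone, where $r$ plays no role. The matrix $\Lambda=\rho^{-1}\rho^{\mu N}$ satisfies $\|\Lambda\|\le\rho^{-1/2}$, and $\Lambda x'=\xi+\Lambda q_1$. Let $V_\infty$ and $\xi_\infty$ be defined like $V_r$ and $\xi$, but with $\omega=\rho^\mu$ for all $\rho$. By the group property,
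\[
\rho'/\rho=V_\infty(\xi+\Lambda q_1),\qquad\xi'=\xi_\infty(\xi+\Lambda q_1).
\]
These two functions are continuous, and on the unit sphere they equal $1$ and the identity. So $s'/s\to1$ and $\xi'-\xi\to0$. Also $s^{-1}\|\omega^Nq_2\|\le\|\Lambda q_2\|\to0$.

Let $\chi(\delta)$ be the supremum of $V_r(x)$ over all $x\ne0$ and $r\in[0,1]$ such that $\Delta(x,r,q)>a/(8C)$ for some $|q|\le\delta$, with $\sup\emptyset=0$. The function $\chi$ is non-decreasing. It is finite by (ii), and it tends to $0$ as $\delta\to0$ by (i) and (ii). So it has a majorant in $\mathcal K_\infty$. By \eqref{eq:Delta} and $s\ge\rho$, the inequality $\rho>\chi(|q|)$ implies $\dot\rho\le-a\rho/(8b)$. Therefore
\[
V_r(x(t))\le\max\bigl\{e^{-at/(8b)}V_r(x(0)),\ \chi(\|q\|_{L^\infty(0,t)})\bigr\}.
\]
The bounds in claim 1) of Lemma \ref{lem:V} do not depend on $r$. This proves \eqref{eq:iss}, and global existence follows from (F1).

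For the last claim, take solutions $x_i$ with $x_i(0)\to\hat x_0$, with inputs $q$ tending to zero in $L^\infty$, and with arbitrary perturbations. By \eqref{eq:iss} they are uniformly bounded, hence uniformly Lipschitz. By (F2), each uniform limit point on $[0,T]$ solves
\[
\dot x\in Ax+B\bar u(x,\hat x_0)+\{Ed:|d|\le D\}.
\]
By measurable selection it solves \eqref{eq:cl} for some perturbation, so it equals $x^*$. Thus $x_i\to x^*$ uniformly on $[0,T]$. In particular $x_i(T)\to0$, and \eqref{eq:iss}, applied from the instant $T$, gives uniform convergence on $[T,\infty)$.
\end{proof}

\begin{remark}\label{rem:E0}
If $E=0$, Theorems \ref{thm:main} and \ref{thm:iss} also hold with a feedback that is locally Lipschitz in $x\neq0$. Continue the solution $\phi^0$ of Arc 1 up to the time $T-1$. Inside the unit ball it obeys $\dot x=A_Kx$, so $r=\|\phi^0(T-1)\|\in(0,1)$. Take $v=k_r(x)=sK\xi$ for all $x\ne0$. The solution follows $\phi^0$ until $T-1$. Afterwards $\dot\rho=-r$ by \eqref{eq:diss} and \eqref{eq:der}, as in \cite{PK}, so it arrives exactly at $T$. This feedback satisfies \eqref{eq:key}, which is all that the proof of \eqref{eq:iss} uses.
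\end{remark}

\subsection{Necessity of the discontinuity and of the stored information}

\begin{theorem}\label{thm:limits}
Let $E=B$ and let a static feedback $u$ assign the settling time $T$.
\begin{itemize}
\item[1)] If $p\ne0$ lies on a solution of \eqref{eq:cl} with $x(0)=x_0\ne0$, then $\bar u(p,x_0)$ is not contained in any Euclidean ball of radius less than $D$. In particular, $u(\cdot,x_0)$ is discontinuous at $p$.
\item[2)] The feedback cannot have the form $u(x,x_0)=k(x,\ell(x_0))$, $x_0\neq0$, with a continuous function $\ell:\R^n_0\to\R$.
\end{itemize}
\end{theorem}

\begin{proof}
The pair $\{A,B\}$ is controllable by Theorem \ref{thm:main}. Call a point $p$ \emph{free} for a locally bounded Borel map $k$ if there are $c\in\R^m$, $D'<D$ and a neighborhood $U$ of $p$ such that $\dist(c,\bar k(x))\le D'$ on $U$.

\emph{Claim: a solution from $x_0\ne0$ visits no non-zero point that is free for $k=u(\cdot,x_0)$.}
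Suppose that it is at such a point $p$ at a time $t^*\geq0$. We may take $U$ open with $0\notin U$. Every trajectory of $\dot x=Ax+B\tilde u$ that stays in $U$ and has $|\tilde u-c|\le D-D'$ solves \eqref{eq:cl}. To see this, choose a measurable $\tilde k(t)\in\bar k(x(t))$ with $|\tilde k-c|\le D'$ and put $d=\tilde u-\tilde k$.

Let $\psi$ be the trajectory from $p$ with $\tilde u=c$, and choose $\delta>0$ with $\psi([0,2\delta])\subset U$. For small $\varepsilon>0$, adding a minimum-energy correction of size $O(\varepsilon)$ to $c$ steers $p$ to $\psi(\delta+\varepsilon)$ in time $\delta$, without leaving $U$. So two solutions from $x_0$ reach the same non-zero state at the times $t^*+\delta$ and $t^*+\delta+\varepsilon$. Continue both by the same solution with $d=0$. Their settling times differ by $\varepsilon$, contrary to Definition \ref{def:assign}. The claim is proved.

If $\bar u(p,x_0)$ lies in a ball of radius less than $D$, then $p$ is free by upper semicontinuity. This proves 1).

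For 2), note first that the free points of any map $k$ are dense. Indeed, the closed sets $\{x:\dist(c,\bar k(x))\le D/2\}$, $c\in\mathbb Q^m$, cover $\R^n$. By Baire's theorem the union of their interiors is dense.

Suppose that $u(x,x_0)=k(x,\ell(x_0))$. By the claim, no point of $\ell^{-1}(\lambda)$ is free for $k(\cdot,\lambda)$. So $\ell$ is not constant on any ball, and it takes uncountably many values. Only countably many values are taken at local extrema, since each of them is the maximum or minimum of $\ell$ on a rational ball. Hence some $p\ne0$ is not a local minimum of $\ell$. Put $\lambda=\ell(p)$ and $F(x)=Ax+B\bar k(x,\lambda)$.

Choose $\delta>0$ so that all backward solutions of $\dot x\in F(x)$ from points near $p$ stay in one compact subset of $\R^n_0$ on $[-\delta,0]$. Let $\Phi(x)$ be the set of values at time $-\delta$ of the backward solutions from $x$. Then $\ell\ne\lambda$ on $\Phi(p)$. Otherwise some initial state would use the same feedback as $p$, reach $p$ at time $\delta$, and settle at $T+\delta$.

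Apply (F3) to $-F$. For a small ball $U$ around $p$, the set $\Phi(U)$ is connected and $\ell\ne\lambda$ on it. So $\ell-\lambda$ has one sign on $\Phi(U)$. By the counting argument above, $p$ can be chosen to be neither a local minimum nor a local maximum. Then, by density, $U$ contains a point $p'$ that is free for $k(\cdot,\lambda)$ and at which $\ell-\lambda$ has the opposite sign. A backward solution from $p'$ must meet $\ell^{-1}(\lambda)$ at some point $x_0\neq0$. Read forward, it is a solution of \eqref{eq:cl} from $x_0$ that visits $p'$. This contradicts the claim.
\end{proof}

The bound in 1) is sharp. For $E=B$ the regularization of \eqref{eq:fb} at any point of $\mathcal O$ lies in a ball of radius $D$, and $\mathcal O$ contains all but finitely many points of the trajectory.

\subsection{Predictor-based feedback for input delay}\label{sec:delay}

Let $\tau>0$. If $E\ne0$, no deterministic causal controller can keep the state at the origin after a given instant $t^*$ for all perturbations. To see this, compare $d=0$ with the perturbation that switches at $t^*$ from $0$ to a constant $d_0$ with $Ed_0\neq0$. The controls acting on the plant agree up to $t^*+\tau$, so the two states differ immediately after $t^*$.

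We therefore take $E=0$ and, as in \cite{PK}, $u=0$ on $(-\tau,0)$. The reduction is the one used in \cite{PK}, based on Artstein's predictor \cite{Art}. The new point is the uniformity of the gains. Let $u_*$ be the delay-free feedback of Theorem \ref{thm:main} or of Remark \ref{rem:E0}, and consider
\begin{equation}\label{eq:delay}
\begin{aligned}
\dot x(t)&=Ax(t)+Bu(t-\tau)+q_2(t),\qquad x(0)=x_0,\\
y(t)&=e^{A\tau}x(t)+\int_{t-\tau}^te^{A(t-\sigma)}Bu(\sigma)\,d\sigma,\\
u(t)&\in\bar u_*\bigl(y(t)+q_1(t),e^{A\tau}x_0\bigr).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:delay}
Let $\{A,B\}$ be controllable, $E=0$ and $u=0$ on $(-\tau,0)$. Then \eqref{eq:delay} has solutions on $[0,\infty)$. They all satisfy an estimate \eqref{eq:iss} with $\beta,\gamma$ independent of $x_0$. If $q=0$ and $x_0\ne0$, then $x(t)\neq0$ for $t<T+\tau$ and $x(t)=0$ for $t\ge T+\tau$.
\end{theorem}

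\begin{proof}
For any locally bounded input, the first two lines of \eqref{eq:delay} give
\[
\dot y=Ay+Bu+e^{A\tau}q_2,\qquad y(0)=e^{A\tau}x_0.
\]
With the third line this is a system of the form \eqref{eq:clq}. Conversely, a solution of that system and a measurable selection of $u$ determine a solution of \eqref{eq:delay}. Variation of constants gives
\[
x(t)=\begin{cases}
e^{At}x_0+\int_0^te^{A(t-\sigma)}q_2(\sigma)\,d\sigma,&0\le t\le\tau,\\[2pt]
y(t-\tau)+\int_{t-\tau}^te^{A(t-\sigma)}q_2(\sigma)\,d\sigma,&t\ge\tau .
\end{cases}
\]
All claims now follow from Theorems \ref{thm:main} and \ref{thm:iss} applied to $y$.
\end{proof}

\section{Example}

Consider the oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u+d$ with $x_0=(c,0)^\top$, $c>0$. The simulations in \cite{PK} show that, for $T=1$ and $c=0.2$, the constant-time controller proposed there does not reject $d=\sin5t$. Here $\rank E=1<2$, so Theorem \ref{thm:main} applies.

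For these initial states the two steps of its proof can be seen on a simpler curve than that of Lemma \ref{lem:ref}. We use two parabolic arcs (compare \cite{FI}). Define
\[
a_1=\frac{4c}{T^2}+2D,\qquad\frac1{a_1}+\frac1{a_2}=\frac{T^2}{2c},
\]
so that $0<a_2<a_1-2D$. Let
\begin{gather*}
\sigma_1=x_1-c+\frac{x_2^2}{2a_1},\qquad\sigma_2=x_1+\frac{x_2|x_2|}{2a_2},\\
u=x_1+\begin{cases}-a_1-D\sgn(x_2\sigma_1),&\sigma_2>0,\\ a_2+D,&\sigma_2\le0.\end{cases}
\end{gather*}
Initially $\sigma_1=0$ and $\sigma_2>0$. While $\sigma_2>0$ we have $\dot x_2\le2D-a_1<0$ and
\[
a_1\sigma_1\dot\sigma_1=x_2\sigma_1d-D|x_2\sigma_1|\le0.
\]
Hence $\sigma_1$ remains zero, and $x_2<0$ for $t>0$. The identity $0=\dot\sigma_1=x_2(1+\dot x_2/a_1)$ then forces $\dot x_2=-a_1$, whatever $d$ is. So the curve $\sigma_2=0$ is reached at the time $2c/(Ta_1)$, with $x_2=-2c/T$.

This curve is forward invariant. Indeed, $\dot\sigma_2=x_2+|x_2|\dot x_2/a_2$ is non-positive for $\sigma_2>0$ and non-negative for $\sigma_2<0$. On the curve $\dot x_1=-\sqrt{2a_2|x_1|}\,\sgn x_1$. The state therefore reaches the origin after a further time $2c/(Ta_2)$ and stays there. The two times add up to $T$.

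For $T=D=1$ and $c=0.2$ we obtain $a_1=14/5$ and $a_2=7/15$. The arcs last $1/7$ and $6/7$ for every perturbation with $|d|\le1$, including $\sin5t$.

\section{Conclusions}

For a controllable delay-free linear plant and perturbations with a known bound, a locally bounded static feedback that stores the initial state can enforce an exact arrival time precisely when the perturbations are matched and do not act in every direction of the state space. The same feedback is ISS with gains independent of the stored state. When the perturbation acts through the whole input, the price is a discontinuity along the entire trajectory and more stored information than one continuous scalar. Exact timing is a property of the ideal noise-free sliding motion. With small noise the trajectory remains uniformly close to the exactly timed one. We have not determined whether the design can be made continuous in $x_0$, or how many stored scalars are needed in general.

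\end{document}
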